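\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]

\newcommand\norm[1]{\| #1 \|}
\allowdisplaybreaks

\title{\LARGE \bf Predefined-Time Bearing-Only Circumnavigation of a Stationary Target: A Short Proof and a Corrected Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short stability proof for the predefined-time bearing-only estimator and controller of Sui and Deghat. Their hypotheses are kept: the target is stationary, the agent is a planar single integrator that does not start at the target, and the initial estimation error is smaller than the desired radius. One scalar inequality yields boundedness, collision avoidance and convergence to the orbit, with no appeal to excitation theory. The target is localized within the design time $T_{c,1}$, and the desired orbit and angular velocity are attained within a further design time $T_{c,2}$. The original statement counts $T_{c,2}$ from the start of the motion. We show that in this form it is false for every admissible choice of gains, and that it becomes true when one gain is changed.
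\end{abstract}

\section{INTRODUCTION}

An agent that must orbit an unknown target, while measuring only the direction to it, has to gather information through the same motion that it is trying to regulate. This task is known as \textit{Bearing-only Target Localization and Circumnavigation} (\textit{BoTLC}). Its analysis is complicated by a loop of dependencies: the estimator needs a turning bearing, the bearing is defined only away from the target, and the distance to the target is regulated through the estimate.

Deghat et al.\ \cite{deghat2010,deghat2014} paired a position estimator with a radial and tangential control law, and obtained exponential convergence for a stationary target. Chen et al.\ brought filtered regressors to the problem \cite{chen2022} and used them for finite-time localization \cite{chen2023}. More recent work treats communication-free fixed-time circumnavigation \cite{jiang2026}, sampled measurements \cite{sui2026discrete}, and scalar estimation without bearing rates \cite{sui2026rate}.

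Sui and Deghat \cite{sui2025} designed an estimator and a controller whose convergence times $T_{c,1}$ and $T_{c,2}$ are chosen in advance. Theirs is the only analysis of this closed loop known to us. It prepares the main theorems with six lemmas and two propositions, passing through interval excitation, an excitation-preservation result from \cite{aranovskiy2023}, and a first-exit argument with several auxiliary margins. Convergence is then proved separately by a Lyapunov theorem from \cite{sanchez2018}. The present paper revisits this analysis and makes two contributions.

\begin{itemize}
\item Under the hypotheses of \cite{sui2025} (\textbf{Assumptions~\ref{asm:start}--\ref{asm:error}} below), and for all exponents allowed there, we give a proof whose only external input is the existence and continuation of solutions. The idea is to subtract a \emph{frozen} value of the estimation error from the signed tracking error. The difference decays at least as fast as a solution of the unperturbed radial equation. Freezing at time zero bounds the motion and excludes collision, and freezing at the time of localization gives the exact settling time.

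\item We determine which deadline is valid. The proof of \cite[Theorem~4.2]{sui2025} starts its clock at $T_{c,1}$, so it supports the deadline $T_{c,1}+T_{c,2}$, which we prove. However, \cite[Problem~2.2 and Theorem~4.3]{sui2025} use the deadline $T_{c,2}$ counted from time zero. That version cannot be proved: we give counterexamples for all admissible gains. We also characterize the solutions that do meet this deadline, and show that all of them meet it once $T_{c,2}$ is replaced by $T_{c,2}-T_{c,1}$ in the controller.
\end{itemize}

\section{PRELIMINARIES}

\subsection{A Useful Lemma}

Write $[a]_+=\max(a,0)$. Given $\alpha\in(0,1]$ and $T>0$, define
\begin{align}
g(\bm z)&=\frac{\exp(\norm{\bm z}^{\alpha})}{\alpha T}\,\frac{\bm z}{\norm{\bm z}^{\alpha}}, && \bm z\in\mathbb R^n\setminus\{\bm 0\}, \label{eq:g}\\
S(w)&=T\big(1-\exp(-[w]_+^{\alpha})\big), && w\in\mathbb R, \label{eq:S}
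\end{align}
and $g(\bm 0)=\bm 0$. On scalars, $g$ is odd and nondecreasing. The function $S$ is continuous, vanishes on $(-\infty,0]$, and maps $[0,\infty)$ strictly increasingly onto $[0,T)$. For $w>0$ we have $S'(w)=1/g(w)$.

The function $S$ is the settling-time function of \cite{sanchez2018}. The next lemma is a form of the comparison argument in \cite[Theorems~1 and~2]{jimenez2019}.

\begin{lemma}
\label{lem:clock}
Let $w:[s,t]\to\mathbb R$ be absolutely continuous, with $\dot w\le -g(w)$ almost everywhere on $\{w>0\}$. Then
\begin{equation}
\label{eq:clock}
S(w(t))\le\big[S(w(s))-(t-s)\big]_+ .
\end{equation}
Equality holds if $\dot w=-g(w)$ almost everywhere on $\{w>0\}$.
\end{lemma}

\begin{proof}
On any interval where $w>0$, the derivative of $S(w)$ is $\dot w/g(w)\le-1$ almost everywhere. Thus the continuous nonnegative function $S(w)$ falls at rate at least one while it is positive, and in particular it cannot leave zero. This gives \eqref{eq:clock}. In the equality case the rate is exactly one.
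\end{proof}

\subsection{Background and Notations}

A target lies at an unknown point $\bm x\in\mathbb R^2$. The agent knows its own position $\bm y(t)\in\mathbb R^2$, which obeys
\begin{equation}
\label{eq:agent}
\dot{\bm y}(t)=\bm u(t).
\end{equation}
The distance $d=\norm{\bm x-\bm y}$, the measured bearing $\bm\varphi$, its clockwise normal $\bar{\bm\varphi}$, and the continuous bearing angle $\theta$ are related by
\begin{equation}
\label{eq:polar}
\bm x-\bm y=d\bm\varphi,\quad
\bm\varphi=\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},\quad
\bar{\bm\varphi}=\begin{bmatrix}\sin\theta\\ -\cos\theta\end{bmatrix}.
\end{equation}
Let $\hat{\bm x}(t)$ be the estimate of $\bm x$, and let $d^*>0$ and $\omega^*>0$ be the desired radius and angular velocity. We use the errors
\begin{align*}
\tilde{\bm x}&=\hat{\bm x}-\bm x, & r&=\norm{\tilde{\bm x}},\\
\delta&=d-d^*, & \tilde d&=\hat d-d^*,
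\end{align*}
where $\hat d=\norm{\hat{\bm x}-\bm y}$. By the triangle inequality,
\begin{equation}
\label{eq:triangle}
|\tilde d-\delta|\le r .
\end{equation}

\subsection{Problem Statements}

The two objectives of \cite{sui2025} are the following.

\begin{problem}[Target Localization]
\label{prob:loc}
Given $T_{c,1}>0$, use only $\bm y$ and $\bm\varphi$ to achieve $\tilde{\bm x}(t)=\bm 0$ for all $t\ge T_{c,1}$.
\end{problem}

\begin{problem}[Target Circumnavigation]
\label{prob:circ}
Given $T_{c,2}>T_{c,1}$, achieve $d(t)=d^*$ and $\dot\theta(t)=\omega^*$ for all $t\ge T_{c,2}$.
\end{problem}

\section{THE ALGORITHM OF SUI AND DEGHAT}

For $i=1,2$, fix $\alpha_i\in(0,1]$ and $T_{c,i}>0$, and let $g_i$ and $S_i$ denote \eqref{eq:g} and \eqref{eq:S} with these parameters. The ordering $T_{c,2}>T_{c,1}$ required in \cite{sui2025} is assumed only where it is stated.

\subsection{Target Estimator}

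The estimator uses Kreisselmeier's regressors
\begin{equation}
\label{eq:regressors}
\dot P=-P+\bar{\bm\varphi}\bar{\bm\varphi}^\top,\qquad
\dot{\bm q}=-\bm q+\bar{\bm\varphi}\bar{\bm\varphi}^\top\bm y,
\end{equation}
with $P(0)=\bm 0_{2\times2}$ and $\bm q(0)=\bm 0$. The update law is
\begin{equation}
\label{eq:estimator}
\dot{\hat{\bm x}}=-g_1(\bm\xi),\qquad \bm\xi=P^{-1}(P\hat{\bm x}-\bm q)\quad(t>0),
\end{equation}
with $\bm\xi(0)=\bm 0$.

\subsection{Circumnavigation Controller}

With $k_\omega=\omega^*d^*$, the control input is
\begin{equation}
\label{eq:controller}
\bm u=g_2(\tilde d)\,\bm\varphi+k_\omega\bar{\bm\varphi}.
\end{equation}

A \emph{solution} on $[0,\mathcal T)$ is a locally absolutely continuous trajectory with $d>0$ that satisfies \eqref{eq:agent} and \eqref{eq:regressors}--\eqref{eq:controller} almost everywhere. If $\alpha_i=1$, then $g_i$ is discontinuous at the origin. In that case we allow $g_i(\bm 0)$ to stand for any value of norm at most $1/T_{c,i}$, so that all Filippov solutions are covered.

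\section{STABILITY ANALYSIS}

Section~\ref{sec:prelim} derives the key inequality on any interval where a solution is defined. Section~\ref{sec:global} uses it to extend solutions to all times, and Section~\ref{sec:main} reads the convergence theorems from it. The standing hypotheses are those of \cite{sui2025}.

\begin{assumption}
\label{asm:start}
The initial distance satisfies $d(0)>0$.
\end{assumption}

\begin{assumption}
\label{asm:static}
The target position $\bm x$ is constant.
\end{assumption}

\begin{assumption}
\label{asm:error}
The initial estimate satisfies $r(0)<d^*$.
\end{assumption}

\subsection{Preliminary Results}
\label{sec:prelim}

The first lemma combines two known observations: the bearing always turns \cite{deghat2010}, and $\bm q=P\bm x$ \cite{chen2022}. Recovering a constant parameter by inverting an integrated regressor matrix is also an established technique \cite{adetola2008}.

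\begin{lemma}
\label{lem:reduction}
Let $\hat{\bm x}$ be any continuous signal, and let \eqref{eq:agent}, \eqref{eq:regressors} and \eqref{eq:controller} hold on $[0,\mathcal T)$ with $d>0$. Then
\begin{equation}
\label{eq:radial}
\dot\delta=-g_2(\tilde d)\ \text{ a.e.},\qquad \dot\theta=k_\omega/d>0 .
\end{equation}
For $0<t<\mathcal T$, the matrix $P(t)$ is invertible and $\bm\xi(t)=\tilde{\bm x}(t)$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:polar} gives $\dot{\bm y}=-\dot d\,\bm\varphi+d\dot\theta\,\bar{\bm\varphi}$, and comparison with \eqref{eq:controller} gives \eqref{eq:radial}. The formula for $\dot\theta$ holds everywhere because $k_\omega/d$ is continuous. Since $\bar{\bm\varphi}^\top\bm y=\bar{\bm\varphi}^\top\bm x$, integrating \eqref{eq:regressors} gives
\begin{equation}
\label{eq:Pq}
P(t)=\int_0^t e^{\tau-t}\bar{\bm\varphi}(\tau)\bar{\bm\varphi}^\top(\tau)\,\mathrm d\tau,\quad \bm q(t)=P(t)\bm x .
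\end{equation}
If $\bm\nu^\top P(t)\bm\nu=0$ with $\bm\nu\ne\bm 0$, then $\bar{\bm\varphi}\perp\bm\nu$ throughout $[0,t]$. This is impossible because $\theta$ is strictly increasing. Hence $P(t)$ is invertible and $\bm\xi=\hat{\bm x}-P^{-1}\bm q=\tilde{\bm x}$.
\end{proof}

The lemma does not use \eqref{eq:estimator}. It therefore shows that the closed loop is equivalent to the autonomous system
\begin{equation}
\label{eq:reduced}
\dot{\tilde{\bm x}}=-g_1(\tilde{\bm x}),\qquad
\dot{\bm y}=g_2(\tilde d)\,\bm\varphi+k_\omega\bar{\bm\varphi}
\end{equation}
on the open set $\{\bm y\ne\bm x\}$, with $P$ and $\bm q$ given by \eqref{eq:Pq}. We now come to the key inequality.

\begin{lemma}
\label{lem:key}
Put $t_1=S_1(r(0))$. Along any solution on $[0,\mathcal T)$,
\begin{equation}
\label{eq:r}
S_1(r(t))=[t_1-t]_+ .
\end{equation}
Moreover, for $0\le s\le t<\mathcal T$ and each sign $\sigma=\pm1$,
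\begin{multline}
\label{eq:key}
S_2\big(\sigma\delta(t)-r(s)\big)\\
\le\Big[S_2\big(\sigma\delta(s)-r(s)\big)-(t-s)\Big]_+ ,
\end{multline}
with equality if $r(s)=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:reduced}, $\dot r=-g_1(r)$ where $r>0$, so \textbf{Lemma~\ref{lem:clock}} gives \eqref{eq:r}. In particular, $r$ is nonincreasing.

Now put $w(\tau)=\sigma\delta(\tau)-r(s)$ for $\tau\in[s,t]$. Then
\[
\sigma\tilde d(\tau)\overset{\eqref{eq:triangle}}{\ge}\sigma\delta(\tau)-r(\tau)\ge w(\tau).
\]
Since $g_2$ is odd and nondecreasing, almost everywhere on $\{w>0\}$ we have
\[
\dot w\overset{\eqref{eq:radial}}{=}-g_2(\sigma\tilde d)\le-g_2(w).
\]
If $r(s)=0$, then $\sigma\tilde d=w$ and this is an equality. \textbf{Lemma~\ref{lem:clock}} now gives \eqref{eq:key}.
\end{proof}

\subsection{Extension to All Times}
\label{sec:global}

We use the standard existence and continuation theorem \cite[\S7]{filippov1988}. Let $F$ be an upper semicontinuous set-valued map on an open set, with nonempty compact convex values. Then $\dot{\bm z}\in F(\bm z)$ has a solution from each initial point, and every solution extends to a maximal one. A maximal solution that stays in a compact subset of the open set is defined for all $t\ge0$. System \eqref{eq:reduced}, with our convention for $g_i(\bm 0)$, is of this form.

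\begin{lemma}
\label{lem:global}
Solutions exist. Every maximal solution is defined on $[0,\infty)$ and satisfies
\begin{equation}
\label{eq:bounds}
\begin{split}
d(t)&\ge\min\big(d(0),\,d^*-r(0)\big)>0,\\
d(t)&\le\max\big(d(0),\,d^*+r(0)\big).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Taking $s=0$ in \eqref{eq:key} gives $\sigma\delta(t)\le\max(\sigma\delta(0),r(0))$. The two signs give \eqref{eq:bounds}, where positivity comes from \textbf{Assumptions~\ref{asm:start}} and \textbf{\ref{asm:error}}. Since also $r\le r(0)$, the state of \eqref{eq:reduced} stays in a compact subset of $\{\bm y\ne\bm x\}$.
\end{proof}

\subsection{Main Results}
\label{sec:main}

The next three statements correspond to \cite[Theorems~4.1--4.3]{sui2025}. They apply to every maximal solution under the estimator \eqref{eq:estimator} and the controller \eqref{eq:controller}.

\begin{theorem}
\label{thm:loc}
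Under \textbf{Assumptions~\ref{asm:start}--\ref{asm:error}}, $\tilde{\bm x}(t)=\bm 0$ if and only if $t\ge t_1$, where
\[
t_1=T_{c,1}\big(1-\exp(-\norm{\tilde{\bm x}(0)}^{\alpha_1})\big)<T_{c,1}.
\]
\end{theorem}

\begin{proof}
This is \eqref{eq:r}, which holds for all $t\ge0$ by \textbf{Lemma~\ref{lem:global}}.
\end{proof}

\begin{theorem}
\label{thm:circ}
Under \textbf{Assumptions~\ref{asm:start}--\ref{asm:error}}, the tracking error vanishes less than $T_{c,2}$ after localization. Precisely, for $t\ge t_1$ we have $\delta(t)=0$ if and only if $t\ge t_2$, where
\begin{equation}
\label{eq:t2}
t_2=t_1+T_{c,2}\big(1-\exp(-|\delta(t_1)|^{\alpha_2})\big).
\end{equation}
In particular, $t_2<T_{c,1}+T_{c,2}$.
\end{theorem}

\begin{proof}
Take $s=t_1$ in \eqref{eq:key}, which is then an equality. Maximizing both sides over $\sigma$ gives $S_2(|\delta(t)|)=[t_2-t]_+$.
\end{proof}

\begin{theorem}
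\label{thm:omega}
Under \textbf{Assumptions~\ref{asm:start}--\ref{asm:error}}, $\dot\theta(t)=\omega^*$ for all $t\ge t_2$.
\end{theorem}

\begin{proof}
Put $d=d^*$ in \eqref{eq:radial}.
\end{proof}

\begin{remark}
In \cite{sui2025,sanchez2018}, a predefined time is called \emph{strong} if it equals the supremum of the settling-time function. The proofs above identify the settling-time functions of the estimation error equation and of the tracking error equation after localization. They are $S_1(\norm{\cdot})$ and $S_2(|\cdot|)$, with suprema $T_{c,1}$ and $T_{c,2}$. Both times are thus strong for these two equations, which is the property verified in \cite{sui2025}.
\end{remark}

\begin{remark}
Taking $s=t-T_{c,2}$ in \eqref{eq:key} makes its right-hand side zero. Hence
\[
|\delta(t)|\le\norm{\tilde{\bm x}(t-T_{c,2})},\qquad t\ge T_{c,2}.
\]
The tracking error is at most the estimation error one design time earlier, which explains why the two times add.
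\end{remark}

\textbf{Theorem~\ref{thm:loc}} solves \textit{Problem~\ref{prob:loc}}. For \textit{Problem~\ref{prob:circ}} we obtain the following.

\begin{corollary}
\label{cor:deadline}
Let \textbf{Assumptions~\ref{asm:start}--\ref{asm:error}} hold, and let $T_{c,2}>T_{c,1}$.
\begin{enumerate}
\item Under \eqref{eq:controller}, a solution meets the requirements of \textit{Problem~\ref{prob:circ}} if and only if
\[
t_1\le T_{c,2}\exp(-|\delta(t_1)|^{\alpha_2}).
\]
It suffices that this hold with $\max(|\delta(0)|,r(0))$ in place of $|\delta(t_1)|$.
\item If $T_{c,2}$ is replaced by $T_{c,2}-T_{c,1}$ in the definition of $g_2$, then every solution meets the requirements of both problems.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $t_1<T_{c,2}$, the requirements hold exactly when $t_2\le T_{c,2}$, and by \eqref{eq:t2} this is the stated condition. By \eqref{eq:bounds}, $|\delta(t_1)|\le\max(|\delta(0)|,r(0))$. For the second claim, the three theorems hold for any positive design times, and the new times add up to $T_{c,2}$.
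\end{proof}

\section{COUNTEREXAMPLES}

This section is not needed for the proof above. It shows that the unmodified controller can miss the deadline $T_{c,2}$ counted from time zero. A distant agent needs almost all of $T_{c,2}$ even with a perfect estimate. An estimate that is too close to the agent slows it down, and the time lost does not shrink as the starting point recedes.

\subsection{Arbitrary Gains}

\begin{proposition}
\label{prop:counter}
Fix any $\alpha_1,\alpha_2\in(0,1]$, $T_{c,2}>T_{c,1}>0$ and $d^*,\omega^*>0$. There are initial conditions satisfying \textbf{Assumptions~\ref{asm:start}--\ref{asm:error}} for which every maximal solution has $d(T_{c,2})>d^*$ and $\dot\theta(T_{c,2})<\omega^*$.
\end{proposition}

\begin{proof}
Fix $r_0\in(0,d^*/2]$ so small that $t_1=S_1(r_0)$ satisfies $\omega^*t_1\le\pi/3$. Take $\tilde{\bm x}(0)=-r_0\bm\varphi(0)$, and take $\delta(0)$ so large that $S_2(\delta(0))>t_1$. Let $t_*$ be the first zero of $\delta$, which exists by \textbf{Theorem~\ref{thm:circ}}. By \eqref{eq:radial}, it suffices to show that $t_*>T_{c,2}$ when $\delta(0)$ is large.

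\textbf{Part I: the distance is underestimated.} By \eqref{eq:reduced}, $\tilde{\bm x}$ keeps its direction until it vanishes, so $\tilde{\bm x}(t)=-r(t)\bm\varphi(0)$. On $[0,t_*)$ we have $d>d^*\ge2r$ and $0<\dot\theta<\omega^*$. Wherever $r>0$ we also have $t<t_1$, and hence $\cos(\theta-\theta(0))\ge1/2$. Therefore, on $[0,t_*)$,
\begin{align*}
\hat d^{\,2}&=d^2-2dr\cos(\theta-\theta(0))+r^2\\
&\le d^2-dr/2\le(d-r/4)^2,
\end{align*}
so that $\tilde d\le\delta-r/4$. It follows that
\begin{equation}
\label{eq:h}
1-\frac{g_2(\tilde d)}{g_2(\delta)}\ge h:=1-\exp\big([\delta-r/4]_+^{\alpha_2}-\delta^{\alpha_2}\big).
\end{equation}
Indeed, for $\tilde d>0$ the ratio equals $(\tilde d/\delta)^{1-\alpha_2}\exp(\tilde d^{\alpha_2}-\delta^{\alpha_2})$. For $\tilde d\le0$ it is at most $\exp(-\delta^{\alpha_2})$, including in the Filippov case.

The left-hand side of \eqref{eq:h} is the derivative of $t+S_2(\delta(t))$. Since $h\ge0$, this function is nondecreasing on $[0,t_*]$, and
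\begin{equation}
\label{eq:loss}
t_*\ge S_2(\delta(0))+\int_0^{t_*}h\,\mathrm dt>t_1 .
\end{equation}

\textbf{Part II: the delay is uniform.} For $t\in[t_1/3,2t_1/3]$, the monotonicity just shown and \eqref{eq:key} with $s=0$ give, respectively,
\[
S_2(\delta(t))\ge t_1/3,\qquad S_2(\delta(t)-r_0)\le T_{c,2}-t_1/3 .
\]
Together with \eqref{eq:r}, these bounds confine $(\delta(t),r(t))$ to a compact subset of $(0,\infty)^2$ that does not depend on $\delta(0)$. On that set $h$ is continuous and positive, so $h\ge c$ for some $c>0$ independent of $\delta(0)$. Thus
\[
t_*\overset{\eqref{eq:loss}}{\ge}S_2(\delta(0))+ct_1/3 .
\]
As $\delta(0)\to\infty$, the right-hand side tends to $T_{c,2}+ct_1/3$, which exceeds $T_{c,2}$.
\end{proof}

\subsection{An Explicit Instance}

Take $\alpha_1=\alpha_2=1$, $T_{c,1}=1$, $T_{c,2}=2$, $d^*=2$ and $\omega^*=1$, with
\[
\bm x=[0,0]^\top,\quad \hat{\bm x}(0)=[1,0]^\top,\quad \bm y(0)=[12,0]^\top .
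\]
Then $r_0=1$, $t_1=1-e^{-1}$ and $S_2(\delta(0))=2-2e^{-10}$, so Part~I applies. On $[0,t_1]$, equation \eqref{eq:r} gives $e^{-r}=t+e^{-1}$. On the same interval $S_2(\delta)\ge S_2(\delta(0))-t_1>1>S_2(1/4)$, so $\delta>r/4$. Hence $h=1-(t+e^{-1})^{1/4}$ there, and
\[
t_*\overset{\eqref{eq:loss}}{\ge}2-2e^{-10}+\tfrac15-e^{-1}+\tfrac45e^{-5/4}>2.06 .
\]
The agent is still outside the desired orbit at time $T_{c,2}=2$.

\section{CONCLUDING REMARKS}

Under the hypotheses of \cite{sui2025}, the stability analysis reduces to the identity $\bm\xi=\tilde{\bm x}$ and two applications of one scalar comparison lemma. Localization takes less than $T_{c,1}$, and settling on the orbit takes less than a further $T_{c,2}$. The deadline $T_{c,2}$ counted from time zero can fail for the original controller, and it is restored by using $T_{c,2}-T_{c,1}$ in the radial gain.

The proof of \eqref{eq:key} uses the estimator only through a bound on its error from time $s$ onward. It may therefore also be useful with noisy bearings, where such a bound is available but exact localization is not.

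\begin{thebibliography}{10}

\bibitem{deghat2010}
M.~Deghat, I.~Shames, B.~D.~O. Anderson, and C.~Yu, ``Target localization and circumnavigation using bearing measurements in 2D,'' in {\em Proc. 49th IEEE Conf. Decision Control (CDC)}, pp.~334--339, 2010.

\bibitem{deghat2014}
M.~Deghat, I.~Shames, B.~D.~O. Anderson, and C.~Yu, ``Localization and circumnavigation of a slowly moving target using bearing measurements,'' {\em IEEE Trans. Autom. Control}, vol.~59, pp.~2182--2188, 2014.

\bibitem{chen2022}
K.~Chen, G.~Qi, Y.~Li, and A.~Sheng, ``Target localization and multicircular circumnavigation with bearing-only measurements,'' {\em Int. J. Adapt. Control Signal Process.}, art.~acs.3517, 2022.

\bibitem{chen2023}
K.~Chen, G.~Qi, Y.~Li, and A.~Sheng, ``Finite-time target localization and multicircular circumnavigation with bearing-only measurements,'' {\em J. Franklin Inst.}, vol.~360, pp.~6338--6356, 2023.

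\bibitem{jiang2026}
T.~Jiang, K.~Chen, Y.~Di, J.~Cong, and G.~Cui, ``Communication-free fixed-time target localization and circumnavigation using bearing-only measurements,'' {\em IEEE Internet Things J.}, early access, 2026 (as cited in \cite{sui2026rate}).

\bibitem{sui2026discrete}
D.~Sui and M.~Deghat, ``Integral compensation for discrete-time bearing-only target localization and circumnavigation,'' arXiv:2611.10762, 2026.

\bibitem{sui2026rate}
D.~Sui and M.~Deghat, ``A bearing-rate-free implementation of a scalar estimator for bearing-only target localization and circumnavigation,'' arXiv:2611.11948, 2026.

\bibitem{sui2025}
D.~Sui and M.~Deghat, ``Predefined-time target localization and circumnavigation using bearing-only measurements: Theory and experiments,'' arXiv:2504.07349, 2025.

\bibitem{aranovskiy2023}
S.~Aranovskiy, R.~Ushirobira, M.~Korotina, and A.~Vedyakov, ``On preserving-excitation properties of Kreisselmeier's regressor extension scheme,'' {\em IEEE Trans. Autom. Control}, vol.~68, pp.~1296--1302, 2023.

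\bibitem{sanchez2018}
J.~D. S\'anchez-Torres, D.~G\'omez-Guti\'errez, E.~L\'opez, and A.~G. Loukianov, ``A class of predefined-time stable dynamical systems,'' {\em IMA J. Math. Control Inf.}, vol.~35, pp.~i1--i29, 2018.

\bibitem{jimenez2019}
E.~Jim\'enez-Rodr\'iguez, A.~J. Mu\~noz-V\'azquez, J.~D. S\'anchez-Torres, M.~Defoort, and A.~G. Loukianov, ``A Lyapunov-like characterization of predefined-time stability,'' arXiv:1910.14604, 2019.

\bibitem{adetola2008}
V.~Adetola and M.~Guay, ``Finite-time parameter estimation in adaptive control of nonlinear systems,'' {\em IEEE Trans. Autom. Control}, vol.~53, pp.~807--811, 2008.

\bibitem{filippov1988}
A.~F. Filippov, {\em Differential Equations with Discontinuous Righthand Sides}. Dordrecht: Kluwer, 1988.

\end{thebibliography}

\end{document}
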